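\documentclass[11pt]{article}
\usepackage{times,amsthm,amsmath,amssymb,algorithm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Halt}{\mathsf{H}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\KC}{KC}

\title{{\bf Shape-Constrained Multivariate Density Estimation:\\ The Price of Computability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
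\maketitle

\begin{abstract}
A basic aim of shape-constrained estimation is to recover a density without introducing critical points that it does not have. We determine when an algorithm can do this. For $\beta$-smooth unimodal densities in dimension $d$, some estimator with exactly one critical point attains the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$ in supremum norm. If $d\le4$ and $\beta>d$, such an estimator can be computed. If $d\ge6$, the best rate of an algorithm whose output has at most $R_n$ critical points, whatever its running time, is
\[
(\log n/n)^{\beta/(2\beta+d)}+(R_n+m(n))^{-\beta/d},
\]
where $m$ is the inverse busy beaver function. Thus a rate-optimal algorithm must sometimes report of order $(n/\log n)^{d/(2\beta+d)}$ critical points for a density that has one. This number already suffices without any shape information. Using a recent undecidability theorem for group presentations, we obtain the same obstruction in dimension five for infinitely many $n$.
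\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A density estimate is often read through its peaks, valleys and passes. When the true density is known to have few such features, one would like an estimate that is accurate and has equally few. This paper asks whether the two requirements can be met together in several dimensions.

On the line the subject goes back to \citet{grenander}. \citet{birge} treats unimodal densities with an unknown mode, and \citet{cheng} and \citet{hall} convert an unconstrained smooth estimate into a unimodal one. \citet{dpjs} give a geometric formulation. They identify a shape with an orbit of the diffeomorphism group, acting by composition and normalization, and they estimate a density by warping a template with the right number of modes. This definition of shape makes sense in any dimension, and it is our starting point. Multivariate theory has concentrated on more rigid constraints such as log-concavity; see \citet{samworth}.

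The removal of critical points has also been studied in computational topology. \citet{blw} minimize their number on a surface within a given uniform tolerance. \citet{br} prove hardness of approximation for the number of critical cells on a general complex. \citet{assif} observe that unimodality of a function on an arbitrary complex is undecidable, since contractibility of the complex is.

Closest to our work are the consequences of S.~P.~Novikov's theorem that spheres of dimension at least five cannot be recognized \citep{vkf}. \citet{nab95} deduced that deforming an embedded hypersphere to a round one can require non-computably thin intermediate shapes. \citet{nab96} brought Kolmogorov complexity to such questions, and \citet{benedetti} discusses a non-computability statement for perfect discrete Morse functions. We borrow from this literature the idea of hiding a halting problem in a homology sphere. That idea already suggests a qualitative obstruction for estimates with a single critical point. Computability requirements on learning rules are studied by \citet{agarwal}.

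We go beyond these results in three ways. First, our obstruction persists when the estimate is allowed polynomially many more critical points than the truth. Second, we find the exact trade-off between accuracy and the number of critical points, with upper and lower bounds that agree up to constants. This gives a gap between statistical and computational rates that rests on no complexity conjecture. Third, we locate the dimension in which the gap opens, by constructing optimal algorithms below it.

\subsection{Summary of results}

We observe $n$ independent points from a $\beta$-smooth unimodal density on the unit ball of $\real^d$, and measure error in supremum norm. Put
\[
\rho_n=(\log n/n)^{\beta/(2\beta+d)} .
\]
Critical points of estimates are required to be nondegenerate. We prove the following.
\begin{itemize}
\item In every dimension the minimax rate is $\rho_n$, and a warped unimodal template attains it.
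\item For $d\le4$ and $\beta>d$, an algorithm can produce such an estimate.
\item For $d\ge6$, the optimal rate among algorithms that return at most $R_n$ critical points is
\[
\rho_n+(R_n+m(n))^{-\beta/d}.
\]
Here $m(n)$ tends to infinity more slowly than every computable, nondecreasing, unbounded function.
\item For $d=5$ and $R_n\to\infty$, the lower bound $R_n^{-\beta/5}$ holds for infinitely many $n$. This statement, and no other, relies on the recent preprint \citep{tworel}.
\end{itemize}

For the lower bound we turn a program of $N$ bits into a chain of $O(N)$ polyhedra taken from a fixed finite list. The chain is contractible if the program halts. Otherwise its fundamental group needs $N$ generators. We fold the chain into a cube at scale $N^{-1/d}$ and raise a density along it by an amount of order $N^{-\beta/d}$. The density is unimodal in the first case. In the second, every close approximation has at least $N$ critical points. The exponent is sharp because the length of the program, the length of the chain and the number of generators all have the same order.

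\subsection{Overview}

Section~\ref{sec:geometry} describes unimodal densities through their level sets. Section~\ref{sec:estimation} defines the estimator and the model of computation. Section~\ref{sec:rates} states the convergence rates, and Section~\ref{sec:low} treats dimensions below six. Section~\ref{sec:discussion} discusses the scope of the results. The Appendix contains the proofs of the rates.

\section{A Geometric Description of Unimodal Densities}
\label{sec:geometry}

Let $\B$ be the closed unit ball of $\real^d$. We write $\norm{\cdot}$ for the supremum norm on $\B$ and $\dist$ for the associated distance to a set. A \emph{disc} is a manifold diffeomorphic to $\B$.

By a \emph{Morse function} we mean a $C^\infty$ function on $\B$ that is positive inside, vanishes with nonzero gradient on $\partial\B$, and has a nonsingular Hessian at each critical point. Let $\cM_R$ be the set of Morse functions with at most $R$ critical points, and let $\cP_R$ be the set of densities in $\cM_R$. Following \citet{dpjs}, a diffeomorphism $\gamma$ of $\B$ acts by $(p,\gamma)=p\circ\gamma/\int p\circ\gamma$. Our template is $g(x)=1-|x|^2$. The analogue of their transitivity theorem is a standard fact of Morse theory.

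\begin{theorem}\label{thm:orbit}
$\cP_1$ is the set of all warped templates $(g,\gamma)$.
\end{theorem}

\begin{proof}
Every $(g,\gamma)$ lies in $\cP_1$. Conversely, scale $h\in\cM_1$ to have maximum $1$. The Morse lemma gives coordinates near the mode in which $r=\sqrt{1-h}$ is the radius. Extend the unit radial field in these coordinates to a field $V$ on the complement of the mode with $Vr=1$. Let $\gamma(x)$ be $r(x)$ times the unit vector along which the flow line through $x$ leaves the mode. Then $\gamma$ is a diffeomorphism and $h=g\circ\gamma$.
\end{proof}

The next lemma relates closeness to $\cM_1$ with the topology of level sets. We use the disc theorem, by which any two orientation-preserving embeddings of $\B$ in an open ball differ by a compactly supported diffeomorphism \citep[Chapter 8]{hirsch}.

\begin{lem}\label{lem:levels}
Let $u$ be a smooth function on $\B$.
\begin{enumerate}
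\item[(a)] Suppose that $u\ge-\epsilon$ on $\B$ and $u\le\epsilon$ on $\partial\B$. Let $t_i\in(i\epsilon,(i+1)\epsilon)$, $i\ge1$, be regular values such that each set $\{u=t_i\}$ is empty or a homotopy sphere. Then $\dist(u,\cM_1)\le3\epsilon$.
\item[(b)] Suppose that $u$ has no critical value in $[t-\delta,t+\delta]$, that $u<t-\delta$ on $\partial\B$, and that $\dist(u,\cM_1)<\delta$. Then $\{u=t\}$ is empty or a homotopy sphere.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We first recall that a compact smooth domain $W\subset\real^d$ bounded by a homotopy sphere has interior diffeomorphic to $\real^d$.

For $d\le3$, $W$ is a disc by the theorems of Schoenflies and Alexander. For $d\ge5$, the van Kampen and Mayer--Vietoris theorems show that $W$ is contractible. Its interior is simply connected at infinity, and such a manifold is $\real^d$ by \citet{stallings}. For $d=4$, the boundary is $S^3$ by Perelman's theorem \citep{mt}. Capping its two sides in $S^4$ with discs gives closed manifolds $S,S'$ with $S\#S'=S^4$. As in \citet{mazur}, the two ways of bracketing $S\#S'\#S\#\cdots$ give $\real^4\cong S\#\real^4\cong\inte W$.

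Now let $W_i=\{u\ge t_i\}$ be nonempty exactly for $i\le k$. If $k=0$, the function $\epsilon g$ will do. Otherwise choose discs $D_i\subset\inte W_i$ with $W_{i+1}\subset\inte D_i$. Repeated use of the disc theorem carries them to concentric round balls. Hence some $h\in\cM_1$ has $\{h\ge t_i\}=D_i$ for $i\le k$ and $h<t_{k+1}$. Where $t_i\le h<t_{i+1}$ we have $t_i\le u<t_{i+2}$, and where $h<t_1$ we have $-\epsilon\le u<t_2$. Thus $\norm{u-h}\le3\epsilon$.

(b) Suppose that $\Sigma=\{u=t\}$ is nonempty. The band $\{|u-t|\le\delta\}$ is a product $\Sigma\times[t-\delta,t+\delta]$. Take $h\in\cM_1$ with $\norm{u-h}<\delta$. The disc $\{h\ge t\}$ lies in $\{u>t-\delta\}$, and its interior contains $\{u\ge t+\delta\}$. Its boundary sphere is therefore homologous in the band to $\Sigma\times\{t+\delta\}$. So the projection of this sphere to $\Sigma$ takes fundamental class to fundamental class. For $d\le2$ this forces $\Sigma$ to be two points or a circle. For $d\ge3$, $\Sigma$ is connected and the projection has degree one. It is then surjective on fundamental groups and on homology, so $\Sigma$ is a homotopy sphere.
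\end{proof}

The rank of a group is the least size of a generating set. For a continuous function $h$ on $\B$ define
\[
\kappa(h)=\sup\{\rank\pi_1(O): O\text{ is a component of }\{h>t\},\ t>0\}.
\]
If $h\in\cM_R$, each set $\{h>t\}$ has the homotopy type of a complex with at most $R$ cells. Therefore
\begin{equation}\label{eq:kappa}
\kappa(h)\le R\qquad\text{for }h\in\cM_R .
\end{equation}

\section{Estimation of the density}
\label{sec:estimation}

\subsection{Finite-Dimensional Representation and Implementation}

Let $\cQ_{D,R}$ consist of the functions $gP/Q$ that lie in $\cM_R$, where $P$ and $Q$ are real polynomials of degree at most $D$, positive on $\B$. The admissible coefficients form an open semialgebraic set, so rational coefficients are dense in it.

A \emph{rational polynomial} is a polynomial with rational coefficients. We use freely the Tarski--Seidenberg theorem, which decides any first-order statement about such polynomials over $\real$ \citep{bpr}. In particular, it decides membership in $\cQ_{D,R}$ and inequalities between distances from a polynomial to this set and to its members.

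Fix a rational smoothness index $\beta>0$. Let $(e_j)$ be an orthonormal basis of the polynomials of degree at most $\beta$ in $L^2(\B,g(v)\,dv)$, and put $\Phi(x,v)=\max\{g(v),0\}\sum_je_j(x)e_j(v)$.

\begin{algorithm}[h]
\caption{Estimate of degree $D_n$ with at most $R_n$ critical points}
\label{alg}
i. Take a rational bandwidth $\tau\le1$ of order $(\log n/n)^{1/(2\beta+d)}$. From the sample $x_1,\dots,x_n$ form
\[
\tilde p(x)=\frac1{n\tau^d}\sum_{i=1}^n\Phi\Big(x,\frac{x_i-(1-\tau)x}{\tau}\Big),
\]
and find a rational polynomial $u$ with $\norm{u-\tilde p}\le1/n$.\\
ii. Go through the members $h$ of $\cQ_{D_n,R_n}$ with rational coefficients. Stop at the first one for which $\norm{u-h}<\dist(u,\cQ_{D_n,R_n})+1/n$.\\
iii. Compute $\int h$ to within $1/8$. If the result is at least $1/2$, return $h/\int h$. Otherwise return $g/\int g$.
\end{algorithm}

The output of Algorithm~\ref{alg} always lies in $\cP_{R_n}$. When $R_n=1$ it is a warped template, by Theorem~\ref{thm:orbit}. The question is how large $D_n$ has to be.

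\subsection{Computable Estimators and Effective Sieves}

An estimator $\hat p_n$ is \emph{computable} if one Turing machine, given $n$, reads binary digits of the sample and of a random seed, and prints rational polynomials $v_1,v_2,\dots$ with $\norm{v_j-\hat p_n}\le2^{-j}$. It must do so for every seed and every binary expansion of a sample in $\B^n$. Its running time is unrestricted. It is \emph{computable with two derivatives} if the same error bound holds for gradients and Hessians. Algorithm~\ref{alg} has both properties when $D_n$ and $R_n$ are computable sequences.

From now on, $R_n$ is a computable sequence of positive integers. A sequence of sets $\cF_n\subset C(\B)$ is an \emph{effective sieve} if some algorithm, given $n$, a rational polynomial $u$ and a rational $r$, halts exactly when $\dist(u,\cF_n)>r$. By approximation, such a strict inequality can then also be verified when $u$ is a computable function and $r$ is a computable number.

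\begin{lem}\label{lem:sieves}
The following are effective sieves:
\begin{enumerate}
\item[(i)] the sets of possible values of a computable estimator;
\item[(ii)] for an estimator that is computable with two derivatives and always returns a Morse function, the sets of its possible values that lie in $\cM_{R_n}$;
\item[(iii)] the sets $\cQ_{D_n,R_n}$, for computable $D_n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Merge all input digits into one stream. Call a finite prefix settled if it extends to no sample in $\B^n$, or if the machine, reading only that prefix, prints a $v_j$ with $\norm{u-v_j}>r+2^{-j}$. Settled prefixes can be enumerated. If $\dist(u,\cF_n)>r$, every stream has a settled prefix, and by compactness finitely many of them cover all streams. Conversely, such a finite cover implies $\dist(u,\cF_n)>r$. We halt on finding one.

(ii) Call a prefix settled also when it certifies that the output $h$ has more than $R_n$ critical points. The certificate is as follows. Let $v$ approximate the gradient and Hessian of $h$ within $\delta$. Suppose that every point with $|\nabla v|\le\delta$ is interior, and that all Hessian eigenvalues of $v$ there exceed $\delta$ in absolute value. Along the segment from $v$ to $h$ the critical points then stay interior and nondegenerate, so $v$ and $h$ have equally many. This condition is decidable, and it holds once $\delta$ is small. The argument of (i) now applies.

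(iii) This follows from the Tarski--Seidenberg theorem.
\end{proof}

Part (i) includes every family parameterized computably by a box of coefficients, since the seed can serve as the coefficient vector. Templates warped by a finite-dimensional family of diffeomorphisms with bounded coefficients are an example. A lower bound for such a sieve applies however the coefficients are fitted, even by exact maximum likelihood.

\section{Asymptotic Convergence Results}
\label{sec:rates}

Let $\cU$ be the class of densities $p_0$ on $\B$ that satisfy two conditions.
\begin{itemize}
\item Assumption 1: $p_0$ is unimodal, meaning that it is a uniform limit of members of $\cP_1$.
\item Assumption 2: the H\"older norm of $p_0$ of order $\beta$ is at most $L$.
\end{itemize}
Limits are allowed in Assumption 1 so that flat parts may occur, as they may on the line. The constant $L$ is fixed and sufficiently large in terms of $d$ and $\beta$. Positive constants $c,C$ depend only on $d,\beta,L$. For $n\ge2$ put
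\[
\Risk(\hat p_n)=\sup_{p_0\in\cU}E\norm{\hat p_n-p_0}.
\]

Let $\KC(j)$ be the Kolmogorov complexity of the integer $j$, that is, the length of its shortest binary program on a fixed optimal universal machine \citep{lv}. The inverse busy beaver function is
\[
m(n)=\min_{j\ge n}\KC(j).
\]
It tends to infinity. However, $m(n)\le\log_2\varphi(n)+O(1)$ for every computable, nondecreasing, unbounded $\varphi$ with positive integer values. Indeed, the first $j$ with $\varphi(j)>\varphi(n)$ can be computed from $\varphi(n)$.

If computation is ignored, the shape constraint can be imposed at no cost.

\begin{theorem}\label{thm:stat}
Let $d\ge1$. Every estimator has risk at least $c\rho_n$, and some estimator with values in $\cP_1$ has risk at most $C\rho_n$.
\end{theorem}

The central result is a lower bound on the approximation error of every effective sieve.

\begin{theorem}\label{thm:sieve}
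Let $d\ge6$, and let $(\cF_n)$ be an effective sieve with $\kappa\le R_n$ on $\cF_n$. For all sufficiently large $n$ there is a density $p_0\in\cU\cap\cP_1$ such that
\[
\dist(p_0,\cF_n)\ge c\,(R_n+m(n))^{-\beta/d}.
\]
\end{theorem}

The constant $c$ does not depend on the sieve; only the threshold for $n$ does. The bound is attained.

\begin{theorem}\label{thm:main}
Let $d\ge6$. Every computable estimator with values in $\cP_{R_n}$ satisfies
\[
\Risk(\hat p_n)\ge c\big\{\rho_n+(R_n+m(n))^{-\beta/d}\big\}
\]
for all sufficiently large $n$. Algorithm~\ref{alg} with $D_n=n$ satisfies the reverse inequality with $C$ in place of $c$.
\end{theorem}

Theorem~\ref{thm:stat} and the upper bound in Theorem~\ref{thm:main} are proved in Appendix~\ref{app:upper}. Theorem~\ref{thm:sieve} is proved in Appendix~\ref{app:lower}. The lower bound in Theorem~\ref{thm:main} follows from Theorems~\ref{thm:stat} and~\ref{thm:sieve}, by \eqref{eq:kappa} and Lemma~\ref{lem:sieves}(i).

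One might hope for an algorithm that promises no bound on the number of critical points, but returns few of them when the truth is unimodal. This is also impossible.

\begin{cor}\label{cor:spurious}
Let $d\ge6$ and $A>0$. Let $\hat p_n$ always be a Morse function. Suppose that it is computable with two derivatives, or that it lies in $\bigcup_R\cQ_{D_n,R}$ for a computable sequence $D_n$. For all sufficiently large $n$ there is a $p_0\in\cU$ with exactly one critical point such that, for every sample,
\[
\norm{\hat p_n-p_0}\le A\rho_n\quad\Longrightarrow\quad
\hat p_n\text{ has at least }c_A\Big(\frac n{\log n}\Big)^{d/(2\beta+d)}\text{ critical points}.
\]
Here $c_A>0$ depends only on $A,d,\beta,L$.
\end{cor}

\begin{proof}
Take a computable $R_n$ asymptotic to a small multiple of $(n/\log n)^{d/(2\beta+d)}$. Since $m(n)=O(\log n)$, the bound in Theorem~\ref{thm:sieve} eventually exceeds $A\rho_n$. Apply that theorem to the sieve in Lemma~\ref{lem:sieves}(ii) or (iii).
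\end{proof}

Algorithm~\ref{alg} attains the rate $\rho_n$ with this order of critical points. The proof of that fact uses only smoothness and the zero boundary values. Thus knowledge of unimodality does not reduce the worst-case order of the number of critical points that a rate-optimal algorithm reports.

\begin{rem}
Theorem~\ref{thm:main} also holds for multimodal shapes. Replace $\cP_1$ in Assumption 1 by $\cP_{R_0}$, for a fixed $R_0\le\min_nR_n$. The class grows, so the lower bound persists. The proof of the upper bound applies with $\cM_{R_0}$ in place of $\cM_1$.
\end{rem}

\section{Extension to lower dimensions}
\label{sec:low}

Up to dimension four, level sets have dimension at most three, where spheres can be recognized. This gives a computable bound on the degree needed in Algorithm~\ref{alg}.

\begin{theorem}\label{thm:low}
Let $d\le4$ and $\beta>d$. There is a computable estimator with values in $\cP_1$ whose risk is at most $C\rho_n$.
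\end{theorem}

The case $d=4$ does not require the smooth Schoenflies conjecture, because Lemma~\ref{lem:levels}(a) uses only the interior of the region bounded by a sphere.

For dimension five we use the following consequence of Theorem B of \citep{tworel}:
\begin{equation}\label{eq:tworel}
\text{triviality of groups given by two generators and two relators is undecidable.}
\end{equation}

\begin{theorem}\label{thm:five}
Let $d=5$ and $R_n\to\infty$. Every effective sieve with $\kappa\le R_n$ on $\cF_n$ satisfies
\[
\sup_{p_0\in\cU}\dist(p_0,\cF_n)>c\,R_n^{-\beta/5}\qquad\text{for infinitely many }n.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:low}. In Theorem~\ref{thm:five} the computable sequence $R_n$ may grow as slowly as we like. So in dimension five no computable estimator with a bounded number of critical points has risk bounded by a computable sequence decreasing to zero. Together with Theorems~\ref{thm:main} and~\ref{thm:low}, this gives the threshold.

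\begin{cor}
Let $\beta>d$. A computable estimator with values in $\cP_1$ can attain the minimax rate if and only if $d\le4$.
\end{cor}

\section{Discussion}
\label{sec:discussion}

Warped templates describe unimodal densities in every dimension, and they always contain a minimax estimator. From dimension five on, no algorithm can produce one. A different basis or optimizer does not help, since the obstruction applies to every effective sieve.

The results concern worst cases. The difficult densities are nearly flat over a region, and they change with $n$ and with the algorithm. The choice of loss also matters. When $d\ge2$, two peaks can be joined by a ridge of negligible volume, so integrated losses do not detect the topology used here. Finally, the critical points that our proof forces are saddles, since these generate the fundamental groups of superlevel sets. The lower bound does not apply to a constraint on local maxima alone.

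Several questions remain. We have no useful bound on the running time in Theorem~\ref{thm:low}, and we do not know whether $\beta>d$ is needed there. In dimension five we have not determined the exact rate for bounded $R_n$.

\appendix

\section{Proof of Theorem \ref{thm:stat} and of the upper bound in Theorem \ref{thm:main}}
\label{app:upper}

We use three classical facts. For a sufficiently large integer $L'$, let $\cH$ be the set of rational polynomials of H\"older norm at most $L'$. Membership in $\cH$ is decidable because $\beta$ is rational.
\begin{itemize}
\item[(F1)] Each $p_0\in\cU$ is within $Ck^{-\beta}$ of a polynomial of degree at most $k$ (Jackson's theorem).
\item[(F2)] Given $j$, one can compute a finite subset of $\cH$ at distance less than $1/j$ from each $p_0\in\cU$.
\item[(F3)] For $\epsilon\le1$, an $\epsilon$-separated subset of $\cH$ has at most $\exp(C\epsilon^{-d/\beta})$ members \citep{kt}.
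\end{itemize}
To see (F2), extend $p_0$ to a function of H\"older norm at most $L'-1$ supported in $2\B$. Convolve it with the probability kernel proportional to $(1-|x|^2/9)_+^k$. On $\B$ the result is a polynomial of degree at most $2k$, with the same norm bound and with error at most $Ck^{-\min(\beta,1)/2}$. Then round the coefficients to a fine grid.

Define
\[
\Delta(D,R)=\sup_{p_0\in\cU}\dist(p_0,\cQ_{D,R}).
\]
Small multiples of $g$ show that $\Delta(D,R)\le L$.

\begin{lem}\label{lem:risk}
The risk of Algorithm~\ref{alg} is at most $C\{\rho_n+\Delta(D_n,R_n)\}$.
\end{lem}

\begin{proof}
By convexity of $\B$,
\[
E\tilde p(x)=\int_\B\Phi(x,v)\,p_0(x+\tau(v-x))\,dv .
\]
The kernel evaluates polynomials of degree at most $\beta$ at $v=x$, so Taylor's formula bounds the bias by $C\tau^\beta$. The estimate $\tilde p(x)$ is an average of $n$ independent terms with size and variance at most $C\tau^{-d}$. These terms are $C\tau^{-d-1}$-Lipschitz in $x$. Bernstein's inequality on a grid with polynomially many points gives
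\[
E\norm{\tilde p-p_0}\le C\Big\{\tau^\beta+\sqrt{\log n/(n\tau^d)}\Big\}\le C\rho_n .
\]
After step ii we have $\norm{h-p_0}\le\Delta(D_n,R_n)+2\norm{\tilde p-p_0}+3/n$. Also $|1-\int h|\le C\norm{h-p_0}$. If step iii normalizes $h$, then $\int h\ge3/8$, and the error is at most $C\norm{h-p_0}$. Otherwise $\int h\le5/8$. Then $\norm{h-p_0}\ge c$, so the same bound holds for the template.
\end{proof}

\begin{lem}\label{lem:approx}
For $D,R\ge1$ we have $\Delta(D,R)\le C\{\min(D^d,R)+m(D)\}^{-\beta/d}$.
\end{lem}

\begin{proof}
We prove a bound for each of the two terms. Let $k=\min(D,\lfloor R^{1/d}\rfloor-3)$. If $k<2$, the bound $C\min(D^d,R)^{-\beta/d}$ is trivial. Otherwise (F1) and the addition of a constant give a positive polynomial $P$ of degree at most $k$ within $Ck^{-\beta}$ of $p_0$. Put $h=gP/(\eta+g)$. Since $p_0$ vanishes on $\partial\B$, we have $\norm{h-p_0}\le Ck^{-\beta}$ for small $\eta>0$.

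Add a small affine function to $P$. At each interior point, $\nabla\log h$ is a submersion as a function of the affine coefficients. By parametric transversality, almost every choice makes $h$ a Morse function. Its critical points are nondegenerate solutions of
\[
g(\eta+g)\nabla P+\eta P\nabla g=0 .
\]
By B\'ezout's theorem there are at most $(k+3)^d\le R$ of them. Hence $\Delta(D,R)\le C\min(D^d,R)^{-\beta/d}$.

For the second bound, note that rational polynomials of the form $gP$ are dense in $\cM_1$. Indeed, for $h\in\cM_1$ the ratio $h/g$ is smooth and positive, and we may approximate it in $C^2$.

Fix an integer $s\ge1$ and put $\epsilon=s^{-\beta/d}$. Enumerate all pairs $(u,h)$ in which $u\in\cH$, $h=gP\in\cM_1$ is a rational polynomial, and $\norm{u-h}<\epsilon$. Keep a pair if its first entry is at distance more than $\epsilon$ from the first entries of all pairs kept earlier. By (F3), at most $2^{Cs}$ pairs are kept. Each $p_0\in\cU$ is within $\epsilon/2$ of both entries of some enumerated pair. It is therefore within $3\epsilon$ of a kept $h$.

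Let $J_s$ be the largest degree of a kept $h$. Given $s$ and the number of kept pairs, we can compute $J_s$ by running the enumeration until all of them have appeared. Thus $\KC(J_s)\le C's$ for a constant $C'$. If $C's<m(D)$, it follows that $J_s<D$, and hence $\Delta(D,1)\le3s^{-\beta/d}$. Take the largest such $s$. If there is none, then $m(D)\le C'$ and the first bound suffices.
\end{proof}

With $D_n=n$, these lemmas and $n^{-\beta}\le C\rho_n$ give the upper bound in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
By Lemma~\ref{lem:approx}, $\Delta(D,1)\to0$. Choose $D_n$, not necessarily computably, with $\Delta(D_n,1)\le1/n$. Lemma~\ref{lem:risk} gives the upper bound.

For the lower bound, fix a computable smooth radial density $q$. We take it to equal a constant $q_0$ for $|x|\le1/2$, to have negative radial derivative for $1/2<|x|\le1$, and to vanish on $\partial\B$. Our requirement on $L$ is that it exceed the H\"older norm of $q$.

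Add to $q$ one radially decreasing bump of height $\alpha k^{-\beta}$ and radius of order $1/k$, and normalize. There are of order $k^d$ disjoint positions for the bump on the flat part of $q$. For small $\alpha$ these densities, and $q$ itself, lie in $\cU$ by Lemma~\ref{lem:levels}(a). They are $c\alpha k^{-\beta}$-separated, and their Kullback--Leibler divergences from $q$ are at most $C\alpha^2k^{-2\beta-d}$. Take $k$ of order $(n/\log n)^{1/(2\beta+d)}$ and $\alpha$ small. The multiple-hypothesis bound in \citet[Theorem 2.5]{tsybakov} gives risk at least $c\rho_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:sieve}}
\label{app:lower}

The first lemma turns one element of infinite order into many generators, while leaving the trivial group trivial. The proof counts cocycles by von Neumann dimension, a method from the theory of $\ell^2$-Betti numbers \citep{pt}. For a countable group $\Lambda$, this dimension equals $1$ on $\ell^2(\Lambda)$, is additive, and does not decrease under bounded injective equivariant maps. The range of a projection has dimension equal to its trace \citep[Chapter 1]{luck}.

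\begin{lem}\label{lem:rank}
Let $G$ be a finitely generated group, let $\mu\in G$, and put
\[
G_N=\langle G,y_1,\dots,y_{6N}\mid \mu y_j\mu=y_j\mu y_j,\ 1\le j\le6N\rangle .
\]
If $G$ is trivial, so is $G_N$. If $\mu$ has infinite order, then $\rank G_N\ge N$.
\end{lem}

\begin{proof}
If $\mu=1$, the relations say that $y_j=1$. This proves the first claim.

Suppose that $\mu$ has infinite order. Let $B_j=\langle\sigma_j,\tau_j\mid\sigma_j^2,\tau_j^3\rangle$, in which $\tau_j^{-1}\sigma_j$ has infinite order. Let $\Lambda$ be the amalgamated product of $G,B_1,\dots,B_{6N}$ obtained by identifying each $\tau_j^{-1}\sigma_j$ with $\mu$. All the factors embed in $\Lambda$. The assignment $y_j\mapsto\sigma_j\tau_j^2$ sends $\mu y_j$ to $\tau_j$, and sends both $\mu y_j\mu$ and $y_j\mu y_j$ to $\sigma_j$. It therefore defines a surjection $G_N\to\Lambda$.

Let $\Lambda$ act on $\ell^2(\Lambda)$ on the left, and measure dimension with respect to the commuting right action. The kernels of $1+\sigma_j$ and $1+\tau_j+\tau_j^2$ have dimensions $1/2$ and $2/3$. Their intersection $E_j$ thus has dimension at least $1/6$.

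Given $\xi_j\in E_j$, the values $\phi(\sigma_j)=\phi(\tau_j)=\xi_j$ define a cocycle on $B_j$, that is, a map with $\phi(vw)=\phi(v)+v\phi(w)$. It satisfies
\[
\phi(\tau_j^{-1}\sigma_j)=\tau_j^{-1}(\xi_j-\xi_j)=0.
\]
These cocycles therefore combine with the zero cocycle on $G$ to give a cocycle on $\Lambda$. If $r$ elements generate $\Lambda$, evaluation at them is a bounded injective equivariant map $\bigoplus_jE_j\to\ell^2(\Lambda)^r$. Comparing dimensions gives $r\ge N$.
\end{proof}

Fix a finite wedge of circles $Y$. A \emph{tile} is a compact connected polyhedron with two disjoint marked copies of $Y$, called its entrance and exit. A \emph{chain} is obtained from a sequence of tiles by gluing each exit to the next entrance. The first tile needs no entrance, and we ignore the marking on the last exit.

\begin{lem}\label{lem:chain}
Fix a finite connected complex $Z$, based loops $s_1,\dots,s_r,z$ in it, and a word $\mu$ in the $s_i$. There is a finite set of tiles of dimension at most $\max(2,\dim Z)$ with the following property. Given $N$ and words $w_1,\dots,w_k$ in the $s_i$, one can compute a chain of $1+k+6N+\sum|w_i|$ tiles that is homotopy equivalent to $Z$ with the following additions:
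\begin{itemize}
\item $2$-cells along $zw_1,w_2,\dots,w_k$;
\item circles $y_1,\dots,y_{6N}$, and $2$-cells for the relations $\mu y_j\mu=y_j\mu y_j$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Y$ have circles labelled $s_1,\dots,s_r,z$. We use polyhedral models of four kinds of tile.
\begin{itemize}
\item The initial tile is the mapping cylinder of $Y\to Z$, with the source as exit.
\item For each letter $s=s_i^{\pm1}$, the letter tile is the mapping cylinder of the map $Y\to Y$ that sends $z$ to $zs$ and fixes the other circles. Its entrance is the target and its exit is the source.
\item The cap tile is $Y\times[0,1]$ with a $2$-cell attached along $z\times\{1/2\}$.
\item The last kind is $Y\times[0,1]$ with a new circle $y$, and a $2$-cell for $\mu y\mu=y\mu y$, attached at the middle level.
\end{itemize}
Appending a letter tile does not change the homotopy type of a chain. It multiplies the loop $z$ at the exit by $s$ on the right. Appending a cap tile attaches a cell along that loop and makes it null-homotopic. So we start with the initial tile, spell each $w_i$ and follow it by a cap, and finish with $6N$ tiles of the last kind.
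\end{proof}

Number the Turing machines effectively. Let $\Halt$ be the set of binary strings $\omega$ that begin with $1^e0$, for some $e$, and on which the $e$th machine halts. The machine receives the whole of $\omega$ as input. The set $\Halt$ is recursively enumerable.

\begin{lem}\label{lem:program}
There is a finite set of tiles of dimension at most $3$ such that, from each string $\omega$ of length $N\ge1$, one can compute an acyclic chain $X_\omega$ of at most $CN$ tiles with the following properties. If $\omega\in\Halt$, then $\pi_1(X_\omega)=1$. If $\omega\notin\Halt$, then $\rank\pi_1(X_\omega)\ge N$.
\end{lem}

\begin{proof}
Let $v_\omega$ be the word that spells $\omega$ in letters $t_0,t_1$, and consider
\[
G^*=\langle t_0,t_1,t_2,t_3\mid[t_3,v_\omega t_2v_\omega^{-1}]=1,\ \omega\in\Halt\rangle .
\]
This is an HNN extension of the free group on $t_0,t_1,t_2$. In that free group the elements $v_\omega t_2v_\omega^{-1}$, over all strings, are a free basis of the subgroup they generate. By Britton's lemma, $[t_3,v_\omega t_2v_\omega^{-1}]=1$ in $G^*$ exactly when $\omega\in\Halt$.

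Higman's theorem embeds the recursively presented group $G^*$ in a finitely presented group \citep[Chapter IV]{ls}. By \citet[Theorems 2.1 and 3.3]{ggs}, any finitely presented group embeds in a finitely presented group $K$ that has $H_1(K)=\Z$ and $H_2(K)=0$ and is the normal closure of one element $\mu$. Note that $\mu$ generates $H_1(K)$ and so has infinite order. Fix generators $s_1,\dots,s_r$ of $K$. Rewriting the commutator above gives a word $w_\omega$ of length at most $CN$ that is trivial in $K$ exactly when $\omega\in\Halt$.

The second homology of a presentation complex of $K$ is free. It consists of spherical classes, by Hopf's theorem and $H_2(K)=0$. Attach $3$-cells along a basis. This gives a complex $Z_0$ with fundamental group $K$ and the homology of a circle. Form $Z$ by wedging circles $a,b,c,z$ to $Z_0$ and attaching four $2$-cells for
\begin{equation}\label{eq:rabin}
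\begin{aligned}
a^{-1}ba&=c^{-1}(b^{-1}cb)c, &\qquad a^{-2}(b^{-1}ab)a^2&=c^{-2}(b^{-1}cb)c^2,\\
a^{-3}[z,b]a^3&=c^{-3}bc^3, & a^{-4}(\mu b)a^4&=c^{-4}bc^4 .
\end{aligned}
\end{equation}
These relations are taken from the proof of the Adian--Rabin theorem in \citet{miller}. The complex $Z$ does not depend on $\omega$. Let $X_\omega$ be the chain of Lemma~\ref{lem:chain} with $k=1$ and $w_1=w_\omega^{-1}$.

Before the new $2$-cells are attached, the first homology is free on $\mu,a,b,c,z,y_j$, and the higher homology vanishes. Up to sign, the boundaries of these cells are
\[
b-c,\quad a-c,\quad b,\quad\mu,\quad z-i\mu,\quad\mu-y_j
\]
for some integer $i$. They form a basis, so $X_\omega$ is acyclic. Its fundamental group is the group $G_N$ of Lemma~\ref{lem:rank}, where $G$ is $K*\langle a,b,c\rangle$ modulo \eqref{eq:rabin} with $z=w_\omega$.

Suppose that $w_\omega=1$ in $K$. The third relation gives $b=1$, the first gives $c=1$, the second gives $a=1$, and the fourth gives $\mu=1$. Hence $G$ is trivial.

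Suppose that $w_\omega\ne1$. In $K*\langle a\rangle*\langle b\rangle$, the element $b$ and the four left sides have the form $a^{-i}u_ia^i$, $0\le i\le4$. Every nonzero power of $u_i$ is a nonempty reduced word whose first and last syllables lie outside $\langle a\rangle$. By the normal form for free products, these five elements freely generate a free group. The same argument applies to $b$ and the four right sides in $\langle b\rangle*\langle c\rangle$. So $G$ is an amalgamated product over a free group of rank five. Thus $K$ embeds in $G$, and $\mu$ has infinite order there. Lemma~\ref{lem:rank} completes both cases.
\end{proof}

We now turn a chain into a density.

\begin{lem}\label{lem:density}
Let $d\ge5$, and fix a finite set of tiles of dimension at most $\min(3,d-3)$. There is a $c_1>0$ such that, from each acyclic chain $X$ of $\ell$ tiles, one can compute a smooth density $f_X$ with the following properties.
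\begin{enumerate}
\item[(a)] If $\pi_1(X)=1$, then $f_X\in\cU$. If also $d\ge6$, then $f_X$ is a uniform limit of members of $\cU\cap\cP_1$.
\item[(b)] If $h$ is continuous and $\norm{h-f_X}\le c_1\ell^{-\beta/d}$, then $\kappa(h)\ge\rank\pi_1(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: embedding the tiles.} Embed $Y$ piecewise linearly in the relative interior of each facet of the unit cube, using translates on opposite facets. Take a tile and an ordered pair of distinct facets. Map the entrance and exit to the copies of $Y$ in these facets, and map the rest of the tile into the open cube in general position \citep[Chapter 5]{rs}. Tiles at the ends of a chain use only one facet. All vertices can be taken rational.

The map is an embedding unless $d=6$ and the tile has dimension three. In that case there are finitely many double points, whose preimages lie inside $3$-simplices. For each double point, join its two preimages by a polygonal arc in the tile that avoids the other preimages. The image of the arc is an embedded loop. Add the cone on this loop from a generic interior point of the cube. The lines joining a point of the loop to another point of the polyhedron built so far sweep out a set of dimension at most $1+3+1<6$. So the cone is an embedded $2$-disc that meets the polyhedron only in the loop.

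Identifying the ends of an arc and then filling the resulting loop is a homotopy equivalence, since collapsing the new $2$-disc gives the same space as collapsing the original arc. We have thus replaced each tile by an embedded polyhedron of the same dimension, through a homotopy equivalence that fixes the marked copies.

There are finitely many of these embedded tiles. Fix a $\Z^d$-periodic triangulation of $\real^d$ that refines the unit cubes and has all integer translates of the tiles as subcomplexes. One is obtained by subdividing a periodic arrangement of rational hyperplanes. After a barycentric subdivision, every union of these translates is a full subcomplex.

Let $k=\lceil\ell^{1/d}\rceil$. Place the tiles of $X$ along a path that snakes through the unit cubes of $[0,k]^d$. Distinct tiles meet only at successive exits and entrances. Their union is homotopy equivalent to $X$, and we call it $X$ from now on.

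\emph{Step 2: a smooth neighborhood.} Let $\psi_0$ be affine on each simplex, equal to $1$ at the vertices of $X$ and to $0$ at the other vertices. Since $X$ is full, each simplex is the join of a face in $X$ and a face disjoint from $X$. Along these joins, the set $\{\psi_0>0\}$ and the sets $\{\psi_0\ge t\}$, $0<t\le1$, deformation retract to $X$. Also,
\[
\{0<\psi_0<1\}=\{\psi_0>0\}\setminus X
\]
is the product of a level set with an interval.

Let $\lambda_v$ be the barycentric coordinate function of a vertex $v$. By periodicity there is an $\eta\in(0,1)$, independent of $X$, such that $\psi_0$ and all the $\lambda_v$ vary by less than $1/(100(d+1))$ over distance $\eta$. Let $\psi$ be the convolution of $\psi_0$ with a fixed computable smooth probability kernel of radius $\eta$. Then $|\psi-\psi_0|\le1/100$, and each derivative of $\psi$ is bounded independently of $X$.

Suppose that $1/8\le\psi_0(x)\le7/8$. There are vertices $v\in X$ and $v'\notin X$ with $\lambda_v(x),\lambda_{v'}(x)\ge1/(8(d+1))$. Both coordinates remain positive within distance $\eta$ of $x$, so every $d$-simplex meeting this neighborhood contains both vertices. The derivative of $\psi_0$ along $v-v'$ is therefore $1$ almost everywhere in the neighborhood, and the same holds for $\psi$ at $x$. Hence $\psi$ has no critical value in $[1/7,6/7]$.

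For $t$ in this interval put $W_t=\{\psi\ge t\}$. These are diffeomorphic compact manifolds, and the inclusions between them are homotopy equivalences. In the sequence
\[
\{\psi_0\ge0.6\}\subset W_{0.5}\subset\{\psi_0\ge0.4\}\subset W_{0.3}
\]
both two-step inclusions are homotopy equivalences, so all the inclusions are. Thus $W_t\simeq X$. The same argument with the bands $\{|\psi_0-1/2|\le s\}$ and $\{|\psi-1/2|\le s\}$ gives $\partial W_t\simeq\{\psi_0>0\}\setminus X$. Since $X$ has codimension at least three, $\partial W_t$ is connected and $\pi_1(\partial W_t)\cong\pi_1(X)$.

\emph{Step 3: the density.} Fix a computable smooth $\theta$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[3/4,\infty)$, and has positive derivative in between. With $q$ as in the proof of Theorem~\ref{thm:stat}, put
\[
F(x)=q(x)+\delta\,\theta\big(\psi(12dk\,x)\big),\qquad\delta=\alpha k^{-\beta},\qquad I=\int F,\qquad f_X=F/I .
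\]
The function $\psi$ is supported in $[-2,k+2]^d$. So the second term of $F$ is supported in $\{|x|\le1/4\}$, where $q=q_0$. Its H\"older norm is at most a constant times $\alpha$, uniformly in $X$. Fix a rational $\alpha$ so small that $1\le I\le2$ and the H\"older norm of $f_X$ is less than $L$. We keep the notation $W_t$ for the rescaled sets.

For (b), choose $c_1$ so that $c_1\ell^{-\beta/d}<\delta/8$ for all $\ell$. Then $\norm{Ih-F}<\delta/4$, and hence
\[
W_{\theta^{-1}(3/4)}\subset\{Ih>q_0+\delta/2\}\subset W_{\theta^{-1}(1/4)} .
\]
The inclusion of the left set in the right set is a homotopy equivalence. The fundamental group of one component of the middle set therefore maps onto $\pi_1(X)$. This proves (b).

For (a), $X$ is acyclic and simply connected, so it is contractible. Then $W_t$ is contractible with simply connected boundary, and $\partial W_t$ is a homotopy sphere by Lefschetz duality. Every nonempty regular level of $F$ is either such a boundary or a round sphere. Lemma~\ref{lem:levels}(a), with $\epsilon\to0$, gives $f_X\in\cU$.

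If $d\ge6$, then $W_{1/5}$ is a disc, by Smale's theorem \citep[Section 9, Proposition A]{milnor}. By uniqueness of collars, we can parameterize it so that the boundaries $\partial W_t$, $1/5\le t\le4/5$, are concentric spheres. The disc theorem then gives a diffeomorphism $\gamma$ of $\B$, supported in $\{|x|<1/2\}$, such that $F\circ\gamma^{-1}$ is radial, nonincreasing in the radius, and constant near the origin. For every $\epsilon>0$ the function $F+\epsilon\,g\circ\gamma$ lies in $\cM_1$. After normalization these functions converge to $f_X$ with all derivatives, so they eventually lie in $\cU\cap\cP_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
Write $f_\omega$ for the density of the chain $X_\omega$. By Lemmas~\ref{lem:program} and~\ref{lem:density}, there is a rational $c_2>0$ such that
\begin{equation}\label{eq:gap}
\omega\notin\Halt\ \text{ and }\ \kappa(h)<|\omega|\quad\Longrightarrow\quad\norm{h-f_\omega}\ge2c_2|\omega|^{-\beta/d}.
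\end{equation}

Consider the following machine. On input $\omega=1^i0\,1^R0\,\pi$, it runs $\pi$ on the universal machine and obtains an integer $n'$. For each $j\le n'$ with $R_j\le R$, it then waits for a verification of
\begin{equation}\label{eq:cert}
\dist(f_\omega,\cF_j)>c_2|\omega|^{-\beta/d}.
\end{equation}
It halts when all these inequalities have been verified. Such a machine exists because the sieve is effective. Let $e$ be its number.

Given $n$, let $\pi$ be a program of length $m(n)$ for an integer $n'\ge n$, and put $\omega=1^e0\,1^{R_n}0\,\pi$. Suppose that $\omega\notin\Halt$. Since $|\omega|>R_n$, \eqref{eq:gap} shows that every required inequality \eqref{eq:cert} is true. The machine then halts on $\omega$, which is a contradiction.

So $\omega\in\Halt$. The machine has halted, and therefore \eqref{eq:cert} holds for $j=n$. By Lemmas~\ref{lem:program} and~\ref{lem:density}(a), $f_\omega$ is a uniform limit of members of $\cU\cap\cP_1$. One of these also satisfies \eqref{eq:cert} for $j=n$. Finally,
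\[
|\omega|=e+2+R_n+m(n)\le2(R_n+m(n))
\]
as soon as $m(n)\ge e+2$. The theorem follows with $c=2^{-\beta/d}c_2$.
\end{proof}

\section{Proofs of Theorems \ref{thm:low} and \ref{thm:five}}
\label{app:low}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By Lemma~\ref{lem:risk}, it suffices to compute, from a rational $\epsilon>0$, a degree $D$ with $\Delta(D,1)\le5\epsilon$.

Take the finite set in (F2), and let $\cH_j$ consist of its members $u$ with $u\ge-1/j$ on $\B$ and $u\le1/j$ on $\partial\B$. Each $p_0\in\cU$ is still at distance less than $1/j$ from $\cH_j$. Call $t$ a \emph{$j$-regular value} of $u$ if $|\nabla u|>1/j$ wherever $|u-t|\le1/j$.

We claim that, for all large $j$, every $u\in\cH_j$ has a $j$-regular value in each interval $(i\epsilon,(i+1)\epsilon)$, $i\ge1$. Only finitely many intervals matter, since $\norm u\le L'$. If the claim failed, one interval would fail for a sequence $u_j\in\cH_j$ with $j\to\infty$. Since $\beta>d$, a subsequence converges in $C^d$ to a function $v$ that vanishes on $\partial\B$. Sard's theorem for $C^d$ functions on $\real^d$ gives a regular value $t$ of $v$ in that interval. By compactness, $t$ is a $j$-regular value of $u_j$ for large $j$ in the subsequence. This contradiction proves the claim.

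The property in the claim is decidable, and the $j$-regular values of a polynomial form an open set. We can therefore find a $j>2/\epsilon$ for which it holds, together with rational $j$-regular values $t_i$ for each $u\in\cH_j$.

Triangulate the nonempty levels $\{u=t_i\}$ \citep{bpr}, and retain $u$ if all of them are spheres. This is decidable, by homology when $d\le3$ and by the Rubinstein--Thompson algorithm when $d=4$ \citep{thompson}. By Lemma~\ref{lem:levels}(a), each retained $u$ is at distance less than $4\epsilon$ from a rational polynomial $gP\in\cM_1$. We find one by enumeration. Let $D$ be the largest degree found.

Now let $p_0\in\cU$, and take $u\in\cH_j$ with $\norm{u-p_0}<1/j$. Then $\dist(u,\cM_1)<1/j$, and $u<t_i-1/j$ on $\partial\B$. By Lemma~\ref{lem:levels}(b), the nonempty selected levels of $u$ are homotopy spheres. They have dimension at most three, so they are spheres. Thus $u$ was retained, and $\dist(p_0,\cQ_{D,1})\le5\epsilon$.
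\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Apply Lemma~\ref{lem:chain} with $Z$ a wedge of four circles $s_1,s_2,s_1',s_2'$, with $z$ the constant loop, and with $\mu=s_1s_1's_2s_2'$. The tiles have dimension at most two. Let $c_1$ be the constant of Lemma~\ref{lem:density} for these tiles, and fix a rational $c$ with $0<c<19^{-\beta/5}c_1$. Suppose that
\begin{equation}\label{eq:false}
\sup_{p_0\in\cU}\dist(p_0,\cF_n)\le cR_n^{-\beta/5}\qquad\text{for all }n\ge n_0 .
\end{equation}
We show how to decide whether a group $G=\langle s_1,s_2\mid w_1,w_2\rangle$ is trivial. We may assume that its abelianization is trivial, since this can be checked.

Find $n\ge n_0$ with $R_n\ge|w_1|+|w_2|$, and put $N=R_n+1$. Let $X$ be the chain for $N$ and the four words $w_1,w_2,w_1',w_2'$, where the last two are copies in the primed letters. It has at most $19R_n$ tiles. It is acyclic, because the exponent matrix of $w_1,w_2$ is unimodular. Its fundamental group is $(G*G)_N$.

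If $G$ is trivial, then $f_X\in\cU$, and \eqref{eq:false} gives $\dist(f_X,\cF_n)\le cR_n^{-\beta/5}$.

If $G$ is nontrivial, delete from $\mu$ any pair $s_is_i'$ with $s_i=1$ in $G$. What remains is a cyclically reduced word of length two or four in $G*G$, so $\mu$ has infinite order. Lemmas~\ref{lem:rank} and~\ref{lem:density}(b) give
\[
\dist(f_X,\cF_n)\ge c_1(19R_n)^{-\beta/5}>cR_n^{-\beta/5}.
\]

Since the sieve is effective, we have a procedure that halts exactly when $G$ is nontrivial. Enumerating consequences of the relators gives one that halts exactly when $G$ is trivial. Running both contradicts \eqref{eq:tworel}.
\end{proof}

\end{document}
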